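# The oracle complexity of monotone games with a common minmax term

Claude

*Autonomous unpublished manuscript*

**Abstract** We study games in which each of $N$ players chooses at most $d$ variables in a compact convex set of diameter at most $D$, and minimizes a private smooth cost plus a convex $L$-Lipschitz term shared by all players. The private costs are known and form a monotone game, while the shared term is accessed through a first-order oracle. We show that, up to logarithmic factors,
$$\min\{Nd,\ \sqrt d\,LD/\varepsilon,\ (LD/\varepsilon)^2\}$$
oracle calls are necessary and sufficient to compute an $\varepsilon$-Nash equilibrium. The lower bound holds for randomized algorithms and without private costs, that is, for block coordinatewise minimization of a convex function. Its proof hides a Brouwer fixed point problem in a convex function. The upper bound is attained by a deterministic, centralized method.

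**Keywords** Nash equilibrium problem · Minmax objective · Oracle complexity · Coordinatewise minimum

## 1 Introduction

A nondifferentiable convex function may have many points that are optimal in each block of variables separately without being minimizers; see for example [15]. The same phenomenon occurs in the games of Facchinei, Pang and Scutari [7], where each player minimizes a private smooth function plus a common nonsmooth function $\phi$, typically of the form $\phi(x)=\max_{y\in Y}g(x,y)$. Two solution methods are proposed in [7]. One "pulls out" the variable $y$ and gives it to an extra player. The other smooths $\phi$ and solves a sequence of convex programs in the variables of all players. Both aim at equilibria at which all players use the same subgradient of $\phi$, and both can miss other equilibria [7, Examples 1 and 3]. The splitting methods of [4] share this feature.

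This suggests two ways of improving on these methods. One could look for the equilibria that they miss. One could also avoid joint minimization, since an approximate equilibrium only requires each individual gain from deviating to be small. We determine how much can be gained in either way when $\phi$ is convex, the smooth part is monotone and known, and cost is measured by the number of evaluations of $\phi$ and of a subgradient. In a minmax game this is the number of times the inner maximization is solved.

Let $N$ players control at most $d$ variables each, in sets of diameter at most $D$, and let $\phi$ be $L$-Lipschitz. With $\kappa=LD/\varepsilon$, we prove that the cost of an $\varepsilon$-equilibrium is
$$\min\{Nd,\ \sqrt d\,\kappa,\ \kappa^2\}\tag{1}$$
up to logarithmic factors. For bounded $d$, roughly $\kappa$ evaluations thus suffice for any number of players. Our method also solves the pulled-out game to accuracy $\varepsilon$, whereas our lower bound applies to every approximate equilibrium of the original game. Hence the equilibria lost in the pull-out are essentially no easier to find in the worst case, even though they can have exponentially shorter certificates. We obtain corresponding results for strongly monotone games and, unless the accuracy is very low, for the sum of the players' gains.

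The first and third terms in (1) are familiar from cutting plane and subgradient methods [13,14]. The closest work on the middle term is the recent discovery that Euclidean-Lipschitz convex functions can be minimized over an $\ell_1$-ball at a rate close to $1/T$ in $T$ calls [6,11,12]; variational inequalities over that ball are also treated in [11]. From [11,12] we take the use of Steiner points, whose analysis goes back to [5]. Our feasible set is a product of arbitrarily many sets, so those results do not apply directly. We combine their technique with recursive regularization [1], carried out in a norm adapted to the players.

The lower bound is our main contribution. Known bounds for convex minimization [3,12,14] concern the optimality gap, and their standard instances have approximate coordinatewise minima that are easy to find. The bounds for Nash equilibria in [2,10] concern players with conflicting objectives. In our construction all players minimize one jointly convex function. To our knowledge, the dependence (1) was not known even in that case.

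Section 2 describes the model and the obstacle that a lower bound must overcome. The lower bounds are proved in Sect. 3 and the matching upper bounds in Sect. 4.

## 2 Problem setting and preliminaries

In the game $\mathcal G$, player $i\in\{1,\dots,N\}$ takes the rivals' variables $x^{-i}$ as given and solves
$$\operatorname*{minimize}_{x^i\in X_i}\ \ \theta_i(x^i,x^{-i})\triangleq f_i(x^i,x^{-i})+\phi(x^i,x^{-i}).$$
Here $X_i\subset\mathbb R^{n_i}$. We put $X\triangleq\prod_iX_i$ and $n\triangleq\sum_in_i$, and write $\mathcal N_X$ for the normal cone to $X$. The Euclidean norm is $|\cdot|$, the all-ones vector is $\mathbf 1$, and $t_+\triangleq\max\{t,0\}$. Logarithms are to base 2, and the constants in $O(\cdot)$ are absolute.

**Assumption 1**

(a) Each $X_i$ is nonempty, compact and convex, and $n_i\le d$.

(b) Each $f_i$ is differentiable in $x^i$, and $F\triangleq(\nabla_{x^i}f_i)_{i=1}^N$ is continuous and monotone on $X$.

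(c) The function $\phi$ is convex and $L$-Lipschitz on an open convex set $\Omega\supset X$. □

In [7], strong monotonicity of $F$ may compensate for weak convexity of $\phi$. Moving a quadratic from the $f_i$ to $\phi$ reduces that situation to ours, with $L$ referring to the convexified function.

The *gap* of player $i$ at $x\in X$ is
$$\Delta_i(x)\triangleq\theta_i(x)-\min_{u\in X_i}\theta_i(u,x^{-i}).$$
We call $x$ an *$\varepsilon$-equilibrium* if $\max_i\Delta_i(x)\le\varepsilon$, and we call $\sum_i\Delta_i(x)$ the *total gap*. We consider three cases, each with its own $\kappa$ and $M$.

| Case | Further hypothesis | Goal | $\kappa$ | $M$ |
|---|---|---|---|---|
| I | $\operatorname{diam}X_i\le D$ | $\max_i\Delta_i\le\varepsilon$ | $LD/\varepsilon$ | $\min\{Nd,\sqrt d\,\kappa,\kappa^2\}$ |
| II | $F$ is $\gamma$-strongly monotone | $\max_i\Delta_i\le\varepsilon$ | $L/\sqrt{\gamma\varepsilon}$ | $\min\{Nd,\sqrt d\,\kappa,\kappa^2\}$ |
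| III | $\operatorname{diam}X_i\le D$ | $\sum_i\Delta_i\le\varepsilon$ | $LD/\varepsilon$ | $N\min\{d,\kappa^2\}$ |

An algorithm knows all the data except $\phi$, and only its oracle calls are counted. In the upper bounds, a call at $x$ returns $\phi(x)$ and an arbitrary element of $\partial\phi(x)$. In the lower bounds we grant more: a call at $x\in\Omega$ returns the *germ* of $\phi$ at $x$, that is, the class of functions that agree with $\phi$ on some neighborhood of $x$. The germ determines the whole subdifferential.

On a bounded $\Omega$, every $\phi$ satisfying (c) is a continuous max function in the sense of [7]. Indeed, let $g(x,(a,b))=\langle a,x\rangle+b$ and let $Y$ be the closed convex hull of the linearizations of $\phi$. The germ at $x$ then determines all maximizers $y$.

### 2.1 Equilibria with short certificates

The basic hard function for minimization over $[-1,1]^N$ is $\max_j\sigma_jx_j$, with unknown signs $\sigma_j$. As a game among $N\ge2$ scalar players it is trivial, because the origin is an equilibrium for all signs. The next result shows that equilibria supported by few pieces always exist in finite minmax games with scalar players.

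**Proposition 1** *Let Assumption 1 hold with $d=1$ and $\phi=\max_{j\in I}g_j$, where $I$ is finite and the $g_j$ are convex and continuously differentiable. There are an equilibrium $x^*$ and a set $I_0$ of at most $\log N+2$ indices, all active at $x^*$, such that $x^*$ remains an equilibrium when $\phi$ is replaced by $\phi_0\triangleq\max_{j\in I_0}g_j$.*

*Proof* For $s>0$, let $\lambda(x;s)$ be the probability vector proportional to $(\exp(g_j(x)/s))_{j\in I}$. The medians of $\partial g_j(x)/\partial x^i$, with $j$ drawn from $\lambda(x;s)$, form a nonempty compact interval. The product $\mathrm{Med}_s(x)$ of these intervals is bounded on $X$ and has a closed graph. Let $\Pi_X$ be the projection onto $X$. Kakutani's theorem, applied to
$$(x,m)\mapsto\{\Pi_X(x-F(x)-m)\}\times\mathrm{Med}_s(x),$$
gives $x_s$ and $m_s\in\mathrm{Med}_s(x_s)$ with $0\in F(x_s)+m_s+\mathcal N_X(x_s)$.

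Let $(x^*,m,\lambda)$ be a limit point of $(x_s,m_s,\lambda(x_s;s))$ as $s\downarrow0$. The inclusion persists, $\lambda$ is supported on indices active at $x^*$, and each $m^i$ is a median under $\lambda$. Draw $r=\lfloor\log N\rfloor+2$ indices independently from $\lambda$. The probability that some $m^i$ lies outside the convex hull of the sampled partial derivatives is at most $2N2^{-r}<1$. For some sample $I_0$ we therefore have $m^i\in\partial_{x^i}\phi_0(x^*)\subset\partial_{x^i}\phi(x^*)$ for all $i$. Thus $x^*$ is an equilibrium of both games. □

Recall that in the pulled-out game of [7], player $i$ minimizes $f_i+g(\cdot,y)$ and an extra player maximizes $g(x,\cdot)$ over $Y$. For a finite maximum, $g(x,y)=\sum_jy_jg_j(x)$ and $Y$ is the unit simplex. Proposition 1 has no analogue for that game.

*Example 1* Let $X=[0,1]^N$, $f_i=-x_i/N$ and $\phi=\max_jx_j$. Suppose that $y_j=0$ at an equilibrium of the pulled-out game. Then $x_j=1$. Moreover $y_l>1/N$ for some $l$, which forces $x_l=0$ and contradicts the optimality of $y$. Every equilibrium of the pulled-out game therefore uses all $N$ pieces. □

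A lower bound for $\mathcal G$ must consequently show that equilibria with short certificates are hard to locate.

## 3 A lower bound for the game $\mathcal G$

We construct a convex function whose approximate coordinatewise minima either nearly reveal a long hidden bit string or solve a fixed point problem. For the second alternative we use the following theorem of Babichenko [2], which extends the deterministic bound of [9].

**Fact 1** *There are absolute constants $\Lambda\ge1$, $\tau\in(0,1/8]$ and $c_0\in(0,1]$ such that the following holds for all large $k$. No randomized algorithm using at most $2^{c_0k}$ evaluations can find, with probability at least $1/2$ for every map $B:[0,1]^k\to[0,1]^k$ that is $\Lambda$-Lipschitz in the maximum norm, a point $z$ with $|B(z)-z|_\infty\le8\tau$.*

Throughout this section $B$ denotes such a map.

### 3.1 The hard function

We first replace $B$ by a smooth map that can be evaluated from few values of $B$. We use the standard device of diagonally shifted grids.

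**Proposition 2** *There is an absolute constant $C_1$ such that one can associate with each $B$ a $C^2$ map $\beta:\mathbb R^k\to[0,1]^k$ with the following properties:*

(a) *$|\beta-B|_\infty\le\tau$ on $[0,1]^k$;*

(b) *the gradient and the Hessian of every component $\beta_r$ have norm at most $C_1k^3$;*

(c) *the germ of $\beta$ at $z$ is determined by the values of $B$ at $2k$ or fewer points, which depend only on $z$.*

*Proof* Put $h=\tau/\Lambda$ and consider the $2k$ grids $h(\mathbb Z^k+\frac l{2k}\mathbf 1)$, $l=1,\dots,2k$. Choose a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals 1 for $|t|\le\frac12-\frac1{4k}$ and 0 for $|t|\ge\frac12-\frac1{8k}$, with $\chi'=O(k)$ and $\chi''=O(k^2)$. With $c$ ranging over all the grids, and $\Pi$ the projection onto $[0,1]^k$, set
$$w_c(z)=\prod_{r=1}^k\chi\Big(\frac{z_r-c_r}h\Big),\qquad \beta(z)=\frac{k^{-1}\sum_cw_c(z)B(\Pi c)}{k^{-1}\sum_cw_c(z)}.$$
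Within one grid, the supports of the $w_c$ are disjoint and locally finite. This gives (c).

For each $r$, there is at most one $l$ for which $z_r/h$ lies at distance less than $\frac1{4k}$ from $\mathbb Z+\frac12+\frac l{2k}$. Hence at least $k$ grids contain a point $c$ with $w_c(z)=1$, and the denominator lies in $[1,2]$. The denominator and each component of the numerator have gradient $O(k^{3/2})$ and Hessian $O(k^3)$. The quotient rule gives (b).

Finally, if $z\in[0,1]^k$ and $w_c(z)>0$, then $|\Pi c-z|_\infty\le h/2$. This gives (a). □

Let $K$ be an integer with $k\le K\le2^{c_0k}$. The variables are $z\in[0,1]^k$ and, for each $\alpha\in\{\pm1,\dots,\pm k\}$, a vector $u_\alpha\in[-1,1]^K$. Denote this box by $Q$, and put $U=(-2,2)^{k+2kK}$. We use the conventions $z_{-r}=-z_r$ and $\beta_{-r}=-\beta_r$.

Besides $B$, the hidden data are a set $S\subset\{1,\dots,K\}$ and offsets $\zeta_1,\dots,\zeta_K\in[0,\tau]$. For $u,v\in\mathbb R^K$ define
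$$m_S(u)\triangleq\max_{j\in S}(u_j+\zeta_j),\qquad \Theta(v)\triangleq\frac1K\sum_j|v_j|+\Big(\sum_j(v_j)_+^k\Big)^{1/k},$$
with $m_\emptyset=-\infty$, and set
$$\Psi(z,u)\triangleq3C_1k^4|z|^2+\sum_\alpha\Theta\big(u_\alpha-\beta_\alpha(z)\mathbf 1\big).$$

The function $\Theta$ is sublinear, with $\Theta(v)\le2|v|$ and $\Theta(\pm\mathbf 1)\le1+K^{1/k}\le3$. It is therefore a maximum of linear forms $\langle y,\cdot\rangle$ with $|y|\le2$ and $|\langle y,\mathbf 1\rangle|\le3$. By Proposition 2(b), each function
$$\langle y,u_\alpha\rangle-\langle y,\mathbf 1\rangle\beta_\alpha(z)+\tfrac32C_1k^3|z|^2$$
is convex. Maximizing over $y$ and summing over $\alpha$ shows that $\Psi$ is convex. It also shows that $\Psi$ is $C_2k^5$-Lipschitz on $U$, for an absolute constant $C_2\ge1$.

Put $\rho=\tau/(C_2k^5)$ and $\eta=\rho\tau/k$. The hard function is
$$\psi_S(z,u)\triangleq\sum_\alpha\big(m_S(u_\alpha)-z_\alpha\big)_++\rho\,\Psi(z,u).\tag{2}$$
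The sum in (2) is a maximum of affine functions whose gradients have at most $3k$ nonzero entries, each equal to $\pm1$. The term $\rho\Psi$ is $\tau$-Lipschitz on $U$. Thus $\psi_S$ is convex and $2\sqrt k$-Lipschitz on $U$.

The term $\Psi$ asks every entry of $u_\alpha$ to imitate $\beta_\alpha(z)$. If the entries do so, the sum in (2) asks $z$ to imitate them in turn, and an equilibrium is an approximate fixed point. Mutual imitation is also the basis of the reduction in [2]. In our common-interest game there is another way to reach equilibrium: the entries indexed by $S$ may all stay below their target. The other entries have no reason to stay below it, so such a point discloses $S$. The $\ell_k$ term in $\Theta$ excludes a third possibility, in which a few entries are tied far above the target.

**Proposition 3** *Let $k\ge10$. Divide the coordinates of $Q$ in any way among players who all minimize $\psi_S$. Suppose that $(z,u)\in Q$ has total gap at most $\eta$, and put*
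$$v_\alpha=u_\alpha-\beta_\alpha(z)\mathbf 1,\qquad S_\alpha=\{j:v_{\alpha j}\le-\tau\}.$$
*Then at least one of the following holds:*

(a) *$|B(z)-z|_\infty\le8\tau$;*

(b) *for some $\alpha$, $S\subset S_\alpha$ and $|S_\alpha\setminus S|\le K/10$.*

*Proof* Consider the deviation in which player $i$ resets to $\beta_\alpha(z)$ each of its entries $u_{\alpha j}$ for which $j\notin S$ or $v_{\alpha j}>0$. This is feasible and increases no $m_S(u_\alpha)$.

Let $p_\alpha=(\sum_j(v_{\alpha j})_+^k)^{1/k}$. If $p_\alpha>0$, let $t_{\alpha i}$ be the fraction of $p_\alpha^k$ contributed by player $i$, so that $\sum_it_{\alpha i}=1$. The deviation replaces $p_\alpha$ by
$$p_\alpha(1-t_{\alpha i})^{1/k}\le p_\alpha(1-t_{\alpha i}/k).$$
It also annuls the player's terms $|v_{\alpha j}|$ with $j\notin S$, and increases none of the other terms $|v_{\alpha j}|$. Adding the gains of all players, we obtain
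$$\rho\sum_\alpha\Big[\frac1K\sum_{j\notin S}|v_{\alpha j}|+\frac{p_\alpha}k\Big]\le\eta=\frac{\rho\tau}k.$$
Hence $v_{\alpha j}\le\tau$ for all $\alpha$ and $j$, and $|S_\alpha\setminus S|\le K/k\le K/10$ for all $\alpha$.

Suppose that (b) fails. Then for every $\alpha$ some $j\in S$ has $v_{\alpha j}>-\tau$, and so
$$\beta_\alpha(z)-\tau\le m_S(u_\alpha)\le\beta_\alpha(z)+2\tau.$$
Fix $r$. The two terms of the sum in (2) with $\alpha=\pm r$ add up to at least $|z_r-\beta_r(z)|-\tau$. Let the owner of $z_r$ replace it by the number $\beta_r(z)$ and change nothing else. These two terms then add up to at most $4\tau$, the other terms of the sum are unchanged, and $\rho\Psi$ increases by at most $\tau$. Therefore
$$|z_r-\beta_r(z)|-6\tau\le\eta\le\tau.$$
Since $r$ is arbitrary, (a) follows from Proposition 2(a). □

### 3.2 Counting the oracle calls

We exclude alternative (b) by bounding the information contained in the answers, in the spirit of [3,14].

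**Proposition 4** *For all large $k$ and any division of the coordinates, no randomized algorithm making $T\le K/(32k^2)$ calls finds a point of total gap at most $\eta$ with probability at least $2/3$ for every $(B,S,\zeta)$.*

*Proof* Suppose that such an algorithm exists. We use it to find approximate fixed points of an unknown map $B$. Draw $S$ uniformly among all subsets. Independently, draw each $\zeta_j$ uniformly from a fixed set of $12K^2$ numbers in $[0,\tau]$.

We maintain a set $R\subset S$ of revealed indices, initially empty. A *probe* at $u\in\mathbb R^K$ finds the smallest index $j$ that maximizes $u_j+\zeta_j$ over $S\setminus R$, returns $(j,\zeta_j)$, and adds $j$ to $R$. If $R=S$, it returns a blank. The probe is *tied* if the maximizer is not unique.

To answer a call at $(z,u)$, we probe at each of the $2k$ vectors $u_\alpha$ and then return the germ of $\psi_R$. Should the answers become inconsistent, the algorithm is stopped with a fixed output in $Q$. This simulation uses at most $2kT\le K$ probes. By Proposition 2(c), it also uses at most $2kT\le2^{c_0k}$ evaluations of $B$. In the next two estimates we fix $B$ and the random choices of the algorithm.

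*Ties are unlikely.* Suppose that probe number $t$ is tied, and let $j$ be the largest maximizing index. None of the first $t$ probes returns $j$, so these probes and their results are unchanged if $S$ is replaced by $S\setminus\{j\}$. In the run with $S\setminus\{j\}$, probe $t$ is thus made at some $u$ and returns some $(j',\zeta_{j'})$ with
$$\zeta_j=u_{j'}+\zeta_{j'}-u_j.$$
That run is independent of $\zeta_j$. For fixed $(t,j)$ the equality therefore has probability at most $1/(12K^2)$. Summing over $(t,j)$, a tie occurs with probability at most $1/12$.

In the absence of ties, after the probes for a call we have $u_{\alpha j}+\zeta_j<m_R(u_\alpha)$ for every $j\in S\setminus R$ and every $\alpha$. Then $\psi_R=\psi_S$ near the point of the call, and the simulation is exact.

*Alternative (b) is unlikely.* The simulated output is determined by the results of the probes. For $K\ge13$ the number of possible outputs is at most
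$$(12K^3+1)^{2kT}\le K^{8kT}\le2^{8k^2T}\le2^{K/4}.$$
Each output determines $2k$ sets $S_\alpha$. Each of these satisfies (b) for at most $\sum_{l\le K/10}\binom Kl\le2^{K/2}$ sets $S$. Hence (b) has probability at most $2k\,2^{-K/4}$, which is at most $1/12$ for large $k$.

By Proposition 3, for every $B$ the simulated output satisfies (a) with probability at least $\frac23-\frac1{12}-\frac1{12}=\frac12$. This contradicts Fact 1. □

**Theorem 1** *There is an absolute constant $M_0$ with the following property. Consider any of Cases I–III with $M\ge M_0$, and in Case III assume also that $\kappa\ge\log^7M$. A randomized algorithm that attains the goal with probability at least $2/3$ on every game of that case satisfying Assumption 1 needs more than*
$$M/\log^{19}M$$
*calls in the worst case. This holds even if the $X_i$ are boxes, $f_i\equiv0$ in Cases I and III, and $f_i=\frac\gamma2|x^i|^2$ in Case II.*

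*Proof* Let $P\le N$ and $b\le d$ be positive integers with $Pb$ large. Put
$$k=\lceil c_0^{-1}\log(Pb)\rceil,\qquad K=\lfloor Pb/(3k)\rfloor.$$
Then $k\le K\le2^{c_0k}$ and $k+2kK\le Pb$. Divide the coordinates of $Q$ among at most $P$ players, with at most $b$ coordinates each. Every other player receives the strategy set $\{0\}$ and does not affect $\phi$. With $a=D/(2\sqrt b)$, use the feasible set $aQ$, the open set $aU$, and
$$\phi(x)=\frac{La}{2\sqrt k}\,\psi_S(x/a),\qquad f_i\equiv0.$$
Assumption 1 holds and $\operatorname{diam}X_i\le D$. The threshold $\eta=\tau^2/(C_2k^6)$ is multiplied by $LD/(4\sqrt{kb})$. For large $Pb$, Proposition 4 therefore shows that
$$\text{total gap}\ \le\frac{LD}{\sqrt b\,\log^7(Pb)}\quad\text{requires more than}\quad\frac{Pb}{\log^4(Pb)}\quad\text{calls}.\tag{3}$$
It remains to choose $P$ and $b$. Write $\ell=\log M$.

*Case I.* Put $M'=M/\ell^{14}$, $b=\min\{d,\lfloor M'\rfloor\}$ and $P=\lfloor M'/b\rfloor$, so that $M'/2\le Pb\le M'$. If $b=d$, then $P\le N$ and $P\sqrt b\le M'/\sqrt d\le\kappa/\ell^7$. Otherwise $P=1$ and $P\sqrt b\le\sqrt{M'}\le\kappa/\ell^7$. In both situations an $\varepsilon$-equilibrium has total gap at most
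$$P\varepsilon=PLD/\kappa\le LD/(\sqrt b\,\ell^7).$$
By (3), more than $M/(2\ell^{18})$ calls are needed.

*Case II.* Put $D=\sqrt{\varepsilon/\gamma}$, take the games of Case I for accuracy $2\varepsilon$, and add the costs $f_i=\frac\gamma2|x^i|^2$. Since $0\in X_i$, we have $0\le f_i\le\varepsilon/2$ on $X$. An $\varepsilon$-equilibrium of the new game is thus a $2\varepsilon$-equilibrium of the old one. The old game has parameter $LD/(2\varepsilon)=\kappa/2$, so more than $M/(8\ell^{18})$ calls are needed.

*Case III.* Put $P=N$ and $b=\min\{d,\lfloor\kappa^2/\ell^{14}\rfloor\}\ge1$. Then $M/(2\ell^{14})\le Pb\le M$ and $\varepsilon\le LD/(\sqrt b\,\ell^7)$. By (3), more than $M/(2\ell^{18})$ calls are needed. □

*Remark 1* In the games used for Case II the private costs do not interact. The contraction condition $\|\Gamma\|<\gamma$ of [7, Theorem 3] therefore holds with $\Gamma=0$. Theorem 1 applies to every centralized or distributed method that learns $\phi$ through local evaluations, provided all evaluations are counted. This includes the sampled convolution suggested in [7, Sect. 4.2]. It does not apply to methods that are given a formula for $\phi$. □

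## 4 A matching upper bound

We seek a point that approximately solves $0\in F(x)+\partial\phi(x)+\mathcal N_X(x)$, with a residual that is small in each player's block. The Euclidean norm of the whole residual may be much larger, and this is the source of the saving.

### 4.1 Norms and search rules

**Definition 1** A norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$, is *$(q,\vartheta)$-admissible* if
$$\max\{\vartheta|v|,\ \max_i|v^i|\}\le\|v\|_*\le2|v|\qquad\text{for all }v,$$
and $\omega\triangleq\frac12\|\cdot\|^2$ is continuously differentiable with
$$\langle\nabla\omega(u)-\nabla\omega(u'),u-u'\rangle\ge\|u-u'\|^2/q\qquad\text{for all }u,u'.\qquad\square$$

For such a norm, $\frac12|u|\le\|u\|\le|u|/\vartheta$. We also have $\langle\nabla\omega(u),u\rangle=\|u\|^2$ and $\|\nabla\omega(u)\|_*=\|u\|$. The Euclidean norm is $(1,1)$-admissible.

**Definition 2** A *$(T,\delta)$-rule* for $\|\cdot\|$ chooses points $s_1,\dots,s_T$. After choosing $s_t$ it receives an arbitrary vector $v_t$ with $|v_t|\le1$. It must guarantee that
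$$\max_{\|u\|\le1}\ \min_{t\le T}\ \langle v_t,s_t-u\rangle\le\delta.\qquad\square$$

For the Euclidean norm and $\delta\le1/2$, two classical rules give
$$T=O\big(\min\{\delta^{-2},\ n\log(1/\delta)\}\big).\tag{4}$$
To see this, suppose that $|u|\le1$ and $\langle v_t,s_t-u\rangle>\delta$ for all $t$. With $s_1=0$ and $s_{t+1}=s_t-\delta v_t$, the quantity $|s_t-u|^2$ drops by more than $\delta^2$ at each step, so $T<\delta^{-2}$. Alternatively, start from the ball of radius 2, let $s_t$ be the centroid of the current set, and keep the part where $\langle v_t,s_t-\cdot\rangle\ge0$. Each cut retains at most $2/3$ of the volume [8], and the ball of radius $\delta$ around $u$ survives. Hence $\delta^n\le(2/3)^T2^n$.

For the middle term of (1) we use the block norms $|v|_q\triangleq(\sum_i|v^i|^q)^{1/q}$. The Steiner point estimate in the next proof follows [5,11,12]. The last step removes the dependence on $N$.

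**Proposition 5** *Let $q\ge4$ be an integer and $\vartheta=2^{-q/2}$. The norm whose dual is given by*
$$\|v\|_*^2=|v|_q^2+\vartheta^2|v|^2$$
*is $(q,\vartheta)$-admissible. If $\delta\ge6\vartheta$ and $T\triangleq\lfloor64q\sqrt d/\delta\rfloor+1\le2^q$, it has a $(T,\delta)$-rule.*

*Proof* The bounds on $\|v\|_*$ are immediate. At $v\ne0$, the second derivative of $\frac12|\cdot|_q^2$ in direction $h$ is at most
$$(q-1)|v|_q^{2-q}\sum_i|v^i|^{q-2}|h^i|^2\le(q-1)|h|_q^2,$$
by Hölder's inequality. Thus $\frac12\|\cdot\|_*^2$ is $q$-smooth with respect to $\|\cdot\|_*$, and it is strongly convex. Its conjugate $\omega$ is therefore continuously differentiable and $(1/q)$-strongly convex with respect to $\|\cdot\|$. This proves admissibility.

Let $p$ be the exponent conjugate to $q$. We first work in an auxiliary space with $8^q$ blocks of dimension $d$. Let $Z$ be a standard Gaussian vector in that space. The Steiner point of a nonempty compact convex set $E$ with support function $h_E$ is
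$$\mathbb E[Z\,h_E(Z)]=\mathbb E[\nabla h_E(Z)]\in E.$$
Let $E_1$ be the unit ball of $|\cdot|_p$. Let $\sigma_t$ be the Steiner point of $E_t$, or $0$ if $E_t$ is empty. On receiving $w_t$ with $|w_t|\le1$, put
$$E_{t+1}=\{u\in E_t:\langle w_t,\sigma_t-u\rangle\ge\delta/2\}.$$

We claim that $E_{T+1}$ is empty. Otherwise the differences $h_{E_t}(Z)-h_{E_{t+1}}(Z)$ are nonnegative and have sum at most $2|Z|_q$. Since $\sigma_{t+1}\in E_{t+1}$,
$$\frac{T\delta}2\le\sum_t\langle w_t,\sigma_t-\sigma_{t+1}\rangle
=\mathbb E\sum_t\langle w_t,Z\rangle\big(h_{E_t}(Z)-h_{E_{t+1}}(Z)\big)
\le2\,\mathbb E\Big[|Z|_q\max_t|\langle w_t,Z\rangle|\Big].$$
A standard Gaussian variable has $L^q$-norm at most $\sqrt q$. The two factors in the last expectation therefore have $L^q$-norms at most $8\sqrt{qd}$ and $T^{1/q}\sqrt q\le2\sqrt q$. The Cauchy–Schwarz inequality gives $T\le64q\sqrt d/\delta$, a contradiction.

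We now return to $\mathbb R^n$. Obtain $\tilde v_t$ from $v_t$ by setting to zero all blocks of norm at most $2^{-q}$. At most $4^q$ blocks remain, and
$$|v_t-\tilde v_t|_q\le2^{-(q-2)}\le\vartheta.$$
The first time a player has a nonzero block in some $\tilde v_t$, assign that player an unused block of the auxiliary space. There are enough blocks because $T4^q\le8^q$. Let $w_t$ be the resulting copy of $\tilde v_t$, padded with zeros.

The set $E_t$ is invariant under a change of sign in any coordinate unused by $w_1,\dots,w_{t-1}$, so $\sigma_t$ vanishes in those coordinates. Hence $\sigma_t$ is the copy of a point $s_t\in\mathbb R^n$ that is supported on the players already assigned and satisfies $|s_t|_p\le1$. Our rule chooses this point.

Since $\|v\|_*\le|v|_q+\vartheta|v|$, every $u$ with $\|u\|\le1$ can be written as $u=u'+u''$ with $|u'|_p\le1$ and $|u''|\le\vartheta$. Copying the blocks of $u'$ that belong to assigned players gives a point of $E_1$. As $E_{T+1}$ is empty, some $t$ satisfies $\langle\tilde v_t,s_t-u'\rangle<\delta/2$. For this $t$,
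$$\langle v_t,s_t-u\rangle\le\delta/2+2\vartheta+\vartheta\le\delta.\qquad\square$$

### 4.2 Recursive regularization

If $H$ is continuous and strongly monotone on $X$, and $\varphi$ is convex and finite on $\Omega$, then the inclusion
$$0\in H(x)+\partial\varphi(x)+\mathcal N_X(x)$$
has exactly one solution. We denote it by $\mathrm{sol}(H,\varphi)$. Computing it takes no oracle calls when $H$ and $\varphi$ are known.

The next result uses a search rule to approach $\mathrm{sol}(H,\phi)$, with no bound on the size of $H$. The weights in its proof form an accuracy certificate in the sense of [13].

**Proposition 6** *Let $H$ be known and continuous, with $\langle H(x)-H(x'),x-x'\rangle\ge\bar\mu\|x-x'\|^2$ on $X$ for some $\bar\mu>0$. Suppose that $x^*=\mathrm{sol}(H,\phi)$ satisfies $\|x^*-c\|\le R$, with $c$ and $R$ known. Given a $(T,\delta)$-rule, $T$ calls suffice to find $c^+\in X$ with*
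$$\|c^+-x^*\|^2\le2LR\delta/\bar\mu.$$

*Proof* When the rule chooses $s_t$, put $z_t=c+Rs_t$ and $x_t=\mathrm{sol}(H,L|\cdot-z_t|)$. There is a vector $a_t\in H(x_t)+\mathcal N_X(x_t)$ with
$$|a_t|\le L,\qquad\langle a_t,z_t-x_t\rangle=L|z_t-x_t|.$$
Call the oracle to obtain $\xi_t\in\partial\phi(x_t)$, and give the rule $v_t=(a_t+\xi_t)/(2L)$. Since $|\xi_t|\le L$, we have $|v_t|\le1$ and $\langle v_t,z_t-x_t\rangle\ge0$. The rule therefore guarantees
$$\max_{\|u-c\|\le R}\ \min_t\ \langle v_t,x_t-u\rangle\le R\delta.$$
By the minimax theorem, we can determine from the recorded data a probability vector $\lambda$ such that $\sum_t\lambda_t\langle v_t,x_t-u\rangle\le R\delta$ whenever $\|u-c\|\le R$.

Take $u=x^*$. Strong monotonicity gives $2L\langle v_t,x_t-x^*\rangle\ge\bar\mu\|x_t-x^*\|^2$ for every $t$. The point $c^+=\sum_t\lambda_tx_t$ then satisfies the claim by convexity. □

We apply this step repeatedly, each time adding a stronger regularizer centered at the latest point. This adapts the Euclidean scheme of [1].

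**Algorithm 1** The data are a $(q,\vartheta)$-admissible norm, a $(T,\delta)$-rule, an integer $J\ge1$, and a continuous map $H_0$ that is $\mu$-strongly monotone on $X$ in the Euclidean norm.

1. Put $c_1=\mathrm{sol}(H_0,0)$ and $R_j=2^{1-j}L/(\mu\vartheta)$ for $j\ge1$.
2. For $j=1,\dots,J$, put
$$H_j=H_{j-1}+\frac{8qL\delta}{R_j}\nabla\omega(\cdot-c_j),$$
and obtain $c_{j+1}$ by applying the procedure of Proposition 6 to $(H_j,c_j,R_j)$.
3. Call the oracle at $c_{J+1}$. Let $\hat\phi$ be the maximum of the $JT+1$ linearizations of $\phi$ obtained so far. Return $\hat x=\mathrm{sol}(H_J,\hat\phi)$. □

**Proposition 7** *The output of Algorithm 1 satisfies $\phi(\hat x)-\hat\phi(\hat x)\le2LR_J$. Moreover, there are $\hat\xi\in\partial\hat\phi(\hat x)$ and $e\in\mathbb R^n$ such that*
$$0\in H_0(\hat x)+\hat\xi+e+\mathcal N_X(\hat x),\qquad\|e\|_*\le24qJL\delta.\tag{5}$$
*In particular,*
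$$\phi(x)\ge\phi(\hat x)+\langle\hat\xi,x-\hat x\rangle-2LR_J\qquad\text{for all }x\in X.\tag{6}$$

*Proof* Put $x_j^*=\mathrm{sol}(H_j,\phi)$. We show by induction that
$$\|x_j^*-c_j\|\le R_j,\qquad\|x_j^*-c_{j+1}\|\le R_{j+1},\qquad j=1,\dots,J.\tag{7}$$
Strong monotonicity gives $|x_0^*-c_1|\le L/\mu$, so the second inequality holds for $j=0$. For $j\ge1$, monotonicity of $H_{j-1}+\partial\phi+\mathcal N_X$ gives
$$\langle\nabla\omega(x_j^*-c_j),x_j^*-x_{j-1}^*\rangle\le0.$$
Consequently $\|x_j^*-c_j\|^2\le\|x_j^*-c_j\|\,\|x_{j-1}^*-c_j\|$, and the first inequality follows. The second follows from Proposition 6 with $\bar\mu=8L\delta/R_j$.

By (7), $\|c_{j+1}-c_j\|\le\frac32R_j$. Summing these bounds yields $\|x_J^*-c_j\|\le3R_j$ for $j\le J$. Hence
$$\|(H_J-H_0)(x_J^*)\|_*\le24qJL\delta,\qquad|x_J^*-c_{J+1}|\le R_J.\tag{8}$$

The function $\hat\phi$ is convex and $L$-Lipschitz, and every recorded oracle answer is also a valid answer for $\hat\phi$. The argument above therefore applies to $\hat\phi$, with the same $c_j$ and $H_j$. Thus (8) holds with $\hat x$ in place of $x_J^*$. This proves (5) with $e=(H_J-H_0)(\hat x)$.

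Finally, $\phi$ and $\hat\phi$ agree at $c_{J+1}$, so $\phi(\hat x)-\hat\phi(\hat x)\le2LR_J$. Inequality (6) follows because $\hat\phi\le\phi$. □

**Theorem 2** *Let Assumption 1 hold and let $\kappa\ge2$. With suitable data, Algorithm 1 attains the goal with $O(M\log^4\kappa)$ calls in Cases I and II, and with $O(M\log^3(N\kappa))$ calls in Case III.*

*Proof* Put $\nu=1$ in Cases I and II, and $\nu=N$ in Case III. For a $(q,\vartheta)$-admissible norm, choose
$$J=1+\lceil\log(18\nu^2\kappa^2/\vartheta)\rceil,\qquad\delta=\frac1{72qJ\sqrt\nu\,\kappa}.$$
By (5), $\|e\|_*\le L/(3\sqrt\nu\,\kappa)$.

In Cases I and III, fix $x^0\in X$ and take $H_0(x)=F(x)+\mu(x-x^0)$ with $\mu=\varepsilon/(3\nu D^2)$. Then $2LR_J\le\varepsilon/(3\nu)$. Monotonicity of $F$ makes $f_i$ convex in $x^i$ on $X_i$, and the inclusion (5) holds block by block because $X$ is a product. Together with (6), this gives
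$$\Delta_i(\hat x)\le D|e^i|+\mu D^2+2LR_J\le D|e^i|+\frac{2\varepsilon}{3\nu}.$$
In Case I we have $D|e^i|\le D\|e\|_*\le\varepsilon/3$. In Case III we use the Euclidean norm and obtain $D\sum_i|e^i|\le D\sqrt N|e|\le\varepsilon/3$. The goal is attained in both cases.

In Case II, take $H_0=F$ and $\mu=\gamma$. Then $2LR_J\le\varepsilon/9$ and $|e^i|\le\sqrt{\gamma\varepsilon}/3$. Since $f_i$ is $\gamma$-strongly convex in $x^i$ on $X_i$,
$$\Delta_i(\hat x)\le\max_{t\ge0}\Big(|e^i|\,t-\frac\gamma2t^2\Big)+2LR_J\le\frac\varepsilon{18}+\frac\varepsilon9<\varepsilon.$$

It remains to bound the number $JT+1$ of calls. With the Euclidean norm, (4) gives
$$JT+1=O\big(\min\{\nu\kappa^2\log^3(\nu\kappa),\ Nd\log^2(\nu\kappa)\}\big).$$
This settles Case III. It also settles Cases I and II whenever $M$ equals $Nd$ or $\kappa^2$.

Otherwise $M=\sqrt d\,\kappa$ and $d\le\kappa^2$. We then use Proposition 5 with $q=\lceil C\log\kappa\rceil$. Here $J=O(q)$, and both $1/\delta$ and $T$ are $O(q^3\kappa^2)$. The hypotheses $\delta\ge6\cdot2^{-q/2}$ and $T\le2^q$ thus hold if the absolute constant $C$ is large enough. The number of calls is
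$$O(q^2J^2\sqrt d\,\kappa)=O(\sqrt d\,\kappa\log^4\kappa).\qquad\square$$

*Remark 2* Algorithm 1 also solves the pulled-out game. Let $\phi=\max_{y\in Y}g(\cdot,y)$, where $Y$ is compact and convex, and $g$ is continuous, convex and differentiable in $x$, and concave in $y$. Suppose that a call at $x_t$ is answered by a maximizer $y_t$, with $\xi_t=\nabla_xg(x_t,y_t)$. The vector $\hat\xi$ is a convex combination of the slopes of the linearizations active at $\hat x$. Let $\hat y$ be the same combination of the $y_t$. Then
$$g(x,\hat y)\ge\hat\phi(\hat x)+\langle\hat\xi,x-\hat x\rangle\ge\phi(\hat x)+\langle\hat\xi,x-\hat x\rangle-2LR_J.$$
Taking $x=\hat x$ shows that the extra player has gap at most $2LR_J$. Since $\phi(\hat x)\ge g(\hat x,\hat y)$, inequality (6) also holds for $g(\cdot,\hat y)$. In Cases I and II, $(\hat x,\hat y)$ is therefore an $\varepsilon$-equilibrium of the pulled-out game. By Theorem 1, accepting all the other approximate equilibria of $\mathcal G$ saves at most logarithmic factors in the worst case. □

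*Remark 3* Joint minimization can be much more expensive than the game itself. Take $d=1$, $f_i=\frac\gamma2|x^i|^2$ and $N\ge\kappa^2$ in Case II. The unsmoothed subproblem of the second method of [7] is to minimize $\phi+\frac\gamma2|\cdot|^2$ over $X$. In the worst case, a deterministic method needs order $L^2/(\gamma\varepsilon)$ calls to solve this one problem to accuracy $\varepsilon$ [14]. An $\varepsilon$-equilibrium takes only $L/\sqrt{\gamma\varepsilon}$ calls, up to logarithmic factors. □

## 5 Conclusions

We have determined, up to logarithmic factors, how many evaluations of a common convex term are needed to solve a game whose smooth part is known and monotone. When there are many players with few variables each, an approximate equilibrium is substantially cheaper than joint minimization. Searching among the equilibria that the pull-out discards gives no further polynomial saving in the worst case.

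The logarithmic factors in our bounds do not match, and we have not tried to optimize them. The lower bound for the total gap leaves out the range $\kappa<\log^7M$. Finally, Algorithm 1 is centralized and we have counted only its oracle calls. Whether the same count can be achieved with inexpensive local computations and little communication remains open.
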